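# A Maximum Principle and Stability Conditions for Model Predictive Pulse Pattern Control With Truncated Dual Gradient Methods

Claude

*Autonomous unpublished manuscript*

***Abstract*—We prove closed-loop stability results for Model Predictive Pulse Pattern Control (MP³C) that hold for every positive number of coldstarted dual gradient iterations, from a single one to the exact solution. The setting is the integrator model of the stator flux and a fixed periodic pulse pattern whose transitions in each phase are at least two sampling intervals apart. Projections are exact, the step size lies in a range that contains the standard one, and overdue nominal switching times are reset to the present. For two-level converters, the flux error decays exponentially from every initial value. For multilevel converters, it does so in an explicit region that grows without bound with the horizon. Some restriction is necessary: we construct an unbalanced three-level pattern on which exactly solved MP³C oscillates forever. Adding the outstanding volt-seconds of early transitions to the measured error restores convergence from every initial value, for any number of levels. The stability bounds are robust to small disturbances and estimation errors. They rest on a maximum principle for the line-to-line flux errors that is shared by the gradient method and the closed loop.**

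***Index Terms*—Model predictive control, optimized pulse patterns, closed-loop stability, gradient methods, embedded optimization.**

## I. Introduction

Optimized pulse patterns (OPPs) give a power converter the lowest current distortion available at its switching frequency, provided that the stator flux follows the trajectory of the pattern. MP³C [2] steers the flux to this trajectory by shifting switching instants. The shifts solve a quadratic program (QP) at every sampling instant.

Richter, Geyer and Morari [1] showed that a dual gradient method solves this QP on a small FPGA in 13 to 30 iterations. Their accuracy target is inferred from closed-loop simulations. This leaves two questions open. Does the loop converge to the OPP, and how much optimization does it need to do so?

### *A. Closed-Loop Problem Setup*

We omit the phase index $x\in\{\mathrm a,\mathrm b,\mathrm c\}$ when a single phase is considered. In each phase, the pattern has increasing nominal times $\tau_j$, directions $\sigma_j\in\{-1,1\}$ and integer levels $\ell_j=\ell_{j-1}+\sigma_j$, $j\in\mathbb Z$. It is periodic, and no symmetry is required. The following constants are taken over all phases:

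- $d$ is the smallest gap $\tau_{j+1}-\tau_j$.
- $\gamma\ge d$ is the smallest such gap with $\sigma_j=\sigma_{j+1}$. For a two-level converter, $\gamma=\infty$.
- $D\geq d$ is the longest time from a transition to the next one of the same direction.
- $\bar\ell$ is the largest difference between two levels.

Let $p^*(t)=\max\{j:\tau_j\le t\}$, and let $p(t)$ be the last transition executed up to and including time $t$. The flux error is $\psi_{\rm s,err}=Ce$, where

$$\dot e=\ell_{p^*(t)}-\ell_{p(t)}+v(t)\ \text{ in each phase},\qquad C=\frac{V_{\rm dc}}6\begin{bmatrix}2&-1&-1\\0&\sqrt3&-\sqrt3\end{bmatrix}.\tag{1}$$

Here $V_{\rm dc}/2$ stands for the voltage of one level step, and $v$ is a disturbance. We measure $e\in\mathbb R^3$, whose unit is time, by its *spread*

$$\operatorname{sp}(e)=\max_x e_x-\min_x e_x .$$

This is the largest line-to-line flux error divided by $V_{\rm dc}/2$. It satisfies $\operatorname{sp}(e)/\sqrt{12}\le\|\psi_{\rm s,err}\|/V_{\rm dc}\le\operatorname{sp}(e)/3$.

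The sampling instants are $s_k=s_0+kT_s$. Let $p_k$ be the last transition executed before $s_k$. Initially, exactly the transitions with $\tau_j<s_0$ have been executed, and $e(s_0)$ is arbitrary. The transitions $j>p_k$ are *pending* and have the reference times

$$\bar t_j=\max(\tau_j,s_k).$$

This reset of overdue times is how we model the feasibility of the nominal times assumed in [1, (31b)].

The horizon consists of the first $n_x$ pending transitions. Their planned times $t_j=\bar t_j+\Delta t_j$ belong to the truncated monotone cone

$$\mathbb X_x=\{s_k\le t_{p_k+1}\le\dots\le t_{p_k+n_x}\le\bar t_{p_k+n_x+1}\}.$$

Beyond the horizon we set $t_j=\bar t_j$. Given a feedback signal $z\in\mathbb R^3$, the MP³C problem is

$$\min_{t_x\in\mathbb X_x}\ \frac12\|C(z-w)\|^2+\frac q2\|\Delta t\|^2,\qquad w_x=-\sigma_x^T\Delta t_x,\tag{2}$$

with $q>0$. The transitions planned before $s_{k+1}$ are executed, and the rest of the plan is discarded. No transition is ever added.

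A transition executed early keeps changing $e$ until its nominal time. If $v=0$ and all pending transitions took place at their reference times, the error would settle at

$$\varepsilon_k=e(s_k)-\sum_{j\le p_k}\sigma_j\max(\tau_j-s_k,0).\tag{3}$$

With an estimation error $\xi_k$, we consider the *standard feedback* $z_k=e(s_k)+\xi_k$ of [1], [2] and the *compensated feedback* $z_k=\varepsilon_k+\xi_k$.

### *B. Requirements on Sampling and Horizon*

**Assumption 1.** *We have $T_s\le d/2$. There are integers $n$ and $n_0\ge0$ such that, at every $s_k$ and in every phase, $1\le n_x\le n$ and the horizon contains all pending transitions with $\tau_j<s_{k+1}$ and at least $n_0$ with $\tau_j\ge s_k+d$.*

The horizon may otherwise vary freely, and $n_0=0$ is allowed. Remark 1 shows that $n$ exists for every horizon of fixed duration.

### *C. Review of Existing Stability Results*

MP³C generalizes the trajectory tracking of [3]. Its closed-loop behavior has been examined by simulation and experiment [2], [4], and it has been extended to higher-order loads [5]. We know of no earlier stability proof for the constrained loop of Section I-A, even when (2) is solved exactly.

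General stability results for predictive control usually build a Lyapunov function from the cost; see [6] for hybrid systems. Inexact solutions are covered if the solver improves on a feasible warmstart [7], [8], reaches a prescribed accuracy [9], or runs sufficiently many iterations [10]. A coldstarted dual method stopped at an arbitrary iteration comes with none of these guarantees.

We borrow three ideas. Gradient methods for resource allocation equalize marginal costs by averaging [11], [12]. The spread is the classical Lyapunov function for averaging [13], [14]. Correcting a measurement for inputs that have not yet taken full effect, as in (3), is the predictor principle for delay systems [15]. Our contribution is to show that the constrained switching dynamics of MP³C preserve the averaging structure.

### *D. Contribution and Outline of the Paper*

Section II rewrites the dual method of [1] phase by phase and states the requirements on the solver (Assumption 2). Section III derives the maximum principle. Section IV contains the main result. Under Assumptions 1 and 2, for any positive number of iterations, the undisturbed flux error decays exponentially whenever $\operatorname{sp}(e(s_0))<R^*$, where

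$$R^*=\begin{cases}\max(\gamma-T_s,\ n_0d/2)&\text{for the standard feedback,}\\ \infty&\text{for the compensated feedback.}\end{cases}\tag{4}$$

In particular, $R^*=\infty$ for two-level converters. Small disturbances leave a proportionally small error. Section V shows that the standard feedback need not converge from every initial error on a three-level converter. Section VI lists what remains open.

## II. Dual Per-Phase Reformulation

Let $P=I-\frac13\mathbf 1\mathbf 1^T$ and $r=6q/V_{\rm dc}^2$, so that $C^TC=(q/r)P$. For a scalar $\mu_x$, define the plan and its volt-second correction by

$$t_x(\mu_x)=\pi_{\mathbb X_x}(\bar t_x-\mu_x\sigma_x),\qquad \varphi_x(\mu_x)=-\sigma_x^T\big(t_x(\mu_x)-\bar t_x\big),\tag{5}$$

where $\pi$ denotes Euclidean projection. The classic gradient method [1, (32)] with step size $\alpha$ reads

$$\lambda^{+}=\lambda-\alpha\big(\lambda+C(z-\varphi(\mu))\big),\qquad \mu=-C^T\lambda/q .$$

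We multiply by $-C^T/q$ and use $P\mu=\mu$. With $\beta=\alpha/r$, the coldstarted method becomes

$$\mu^{(0)}=0,\qquad y^{(i)}=z-r\mu^{(i)}-\varphi(\mu^{(i)}),\qquad \mu^{(i+1)}=\mu^{(i)}+\beta Py^{(i)}.\tag{6}$$

The dual problem is smooth and strongly convex. Its solution $\mu^*$ is characterized by $Py=0$, the plan $t(\mu^*)$ solves (2), and (6) converges to $\mu^*$ for $\beta=1/(r+n)$ [1, Secs. II and III].

**Assumption 2.** *There are constants $0<h_0\le1\le h_1<3/2$ such that, at every $s_k$, the controller uses the plan (5) at either $\mu^*$ or an iterate $\mu^{(i)}$, $i\ge1$, of (6) with*

$$\frac{h_0}{r+n}\le\beta\le\frac{h_1}{r+\max_xn_x}.$$

*Both $i$ and $\beta$ may depend on $k$.*

The standard step $\alpha=1/L_d$, with $L_d$ from [1, (17)], is admissible. It corresponds to $\beta=1/(r+\Lambda)$, where $\Lambda$ is the largest eigenvalue of $P\operatorname{diag}(n_x)P$. Testing with permutations of $(2,-1,-1)$ gives $(2\max_x n_x+1)/3\le\Lambda\le\max_x n_x$. Hence we can take $h_0=1$ and $h_1=3n/(2n+1)$.

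From now on, $\mu$, $w=\varphi(\mu)$ and $y=z-r\mu-w$ refer to the plan that is used.

## III. The Maximum Principle

We first show that the projection moves the voltage waveform in one direction only. We then treat the gradient method, and finally one sampling interval of the loop.

### *A. Order Properties of the Projection*

Fix a phase and a sampling instant $s_k$. A transition is *advanced* if $\Delta t_j<0$ and *delayed* if $\Delta t_j>0$.

**Proposition 1** (Shifts of Switching Times). *For every $\mu\in\mathbb R$, the plan (5) has the following properties.*

*(i) $\varphi(0)=0$, and all difference quotients of $\varphi$ lie in $[0,n_x]$.*

*(ii) If the pending transitions $i,\dots,j$ are all advanced and $t_j<t_{j+1}$, then*

$$\mu(\ell_j-\ell_{i-1})\ge|\Delta t_i|+\dots+|\Delta t_j|.$$

*If they are all delayed, and $i=p_k+1$ or $t_{i-1}<t_i$, the same bound holds for $\mu(\ell_{i-1}-\ell_j)$.*

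*(iii) $|\Delta t_j|\le|\mu|$ for all $j$.*

*(iv) Under Assumption 1, $|\varphi(\mu)|\ge n_0\min(|\mu|,d/2)$.*

*Proof.* Statement (i) holds because $\bar t$ is feasible, $\|\sigma\|^2=n_x$, and projections are monotone and nonexpansive.

The plan minimizes $\frac12\|t-\bar t\|^2+\mu\sigma^Tt$ over $\mathbb X$. In the first case of (ii), moving $t_i,\dots,t_j$ slightly later by a common amount is feasible. Therefore $\sum_{l=i}^j(\Delta t_l+\mu\sigma_l)\ge0$, which is the claim. In the second case, move them earlier.

If $j$ is advanced, the last transition planned at the same instant is advanced at least as much. Applying (ii) to that transition alone gives (iii). If $j$ is delayed, use the first such transition.

For (iv), let $|\mu|<d/2$. By (iii), a transition in the horizon with $\tau_j\ge s_k+d$ meets neither a neighbor nor a bound, so $\Delta t_j=-\mu\sigma_j$. The variational inequality of the projection, tested at $\bar t$, gives $\mu\varphi(\mu)\ge\|\Delta t\|^2\ge n_0\mu^2$. The case $|\mu|\ge d/2$ follows from (i). ∎

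For $t\ge s_k$, define the *reference*, *planned* and *committed* indices

$$\bar p_k(t)=\max(p_k,p^*(t)),\qquad \hat p(t)=\max\{j: j\le p_k\text{ or }t_j\le t\},$$

$$p^{\rm c}(t)=\begin{cases}\hat p(t),&t<s_{k+1},\\ \bar p_{k+1}(t),&t\ge s_{k+1}.\end{cases}$$

On $[s_k,s_{k+1})$ we have $p=\hat p$. We write $i\preceq j$ if $i=j$ or $\ell_j\ge\ell_i+1$. This relation is transitive.

**Proposition 2** (Ordering of Waveforms). *If $\mu>0$, then*

$$\bar p_k(t)\preceq p^{\rm c}(t)\preceq\hat p(t)\qquad\text{for all }t\ge s_k.$$

*If $\mu<0$, the order is reversed. If $\mu=0$, the three indices coincide.*

*Proof.* The case $\mu=0$ is immediate, and $\mu<0$ follows by changing the signs of all levels. Let $\mu>0$, fix $t$, and write $\bar p=\bar p_k(t)$ and $\hat p=\hat p(t)$.

If $\hat p>\bar p$, the transitions $\bar p+1,\dots,\hat p$ satisfy $t_j\le t<\bar t_j$, and $t_{\hat p}\le t<t_{\hat p+1}$. If $\hat p<\bar p$, the transitions $\hat p+1,\dots,\bar p$ satisfy $\bar t_j\le t<t_j$, and either $\hat p=p_k$ or $t_{\hat p}\le t$. In both cases, Proposition 1(ii) gives $\ell_{\hat p}>\ell_{\bar p}$. Thus $\bar p\preceq\hat p$.

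This proves the claim unless $t\ge s_{k+1}$ and $\bar p<p^{\rm c}(t)=p_{k+1}<\hat p$. In that case $t_{p_{k+1}}<s_{k+1}\le t_{p_{k+1}+1}$. Proposition 1(ii) then applies separately to $\bar p+1,\dots,p_{k+1}$ and to $p_{k+1}+1,\dots,\hat p$. ∎

We have $w=\int_{s_k}^\infty(\ell_{\hat p}-\ell_{\bar p_k})$, and $\hat p\neq\bar p_k$ between $t_j$ and $\bar t_j$. Proposition 2 therefore yields

$$|\Delta t_j|\le|w|,\qquad c_k(t):=\int_{s_k}^t(\ell_{p^{\rm c}}-\ell_{\bar p_k})\in\operatorname{conv}\{0,w\}.\tag{7}$$

**Remark 1.** If a phase has $N$ transitions per period, then $p^*(t)-p(t)<N$ at all times. Indeed, this lag starts below $N$ and increases in unit steps. At the value $N$, the indices $\bar p_k(t)=p^*(t)$ and $\hat p(t)$ would differ while having the same level, contrary to Proposition 2. Overdue transitions thus cannot accumulate.

### *B. The Gradient Method as an Averaging Process*

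For $0<R<\infty$, define

$$\eta=\min\left\{1-\frac{2h_1}3,\ \frac{r+n_0}3\min\Big(\frac{h_0}{r+n},\frac d{2R}\Big)\right\}\in\Big(0,\frac13\Big].\tag{8}$$

**Theorem 1** (Maximum Principle). *Under Assumptions 1 and 2, if $\operatorname{sp}(z)\le R$, then in every phase*

$$\min z+\eta\operatorname{sp}(z)\le y_x\le\max z-\eta\operatorname{sp}(z).\tag{9}$$

*Moreover, $z_x-w_x$ lies between $z_x$ and $y_x$. In particular, $|w_x|\le(1-\eta)\operatorname{sp}(z)$.*

*Proof.* Let $x',x''$ be the other two phases. By (6) and Proposition 1(i),

$$y^{(i+1)}_x=y_x^{(i)}-\kappa_x(Py^{(i)})_x=\Big(1-\frac{2\kappa_x}3\Big)y^{(i)}_x+\frac{\kappa_x}3\big(y^{(i)}_{x'}+y^{(i)}_{x''}\big),$$

where $\kappa_x/\beta-r$ is a difference quotient of $\varphi_x$. If $(Py^{(i)})_x=0$, we take $\kappa_x=\beta(r+n_x)$. Since $0<\kappa_x\le h_1$, the right-hand side is a convex combination. The intervals $[\min y^{(i)},\max y^{(i)}]$ are therefore nested.

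In the first iteration, $y^{(0)}=z$ and $|\mu_x^{(1)}|\le\beta R$. Proposition 1(iv) gives

$$\kappa_x\ge(r+n_0)\min\big(\beta,d/(2R)\big).$$

All three weights are then at least $\eta$. This proves (9) for $i=1$, hence for every $i\ge1$. For $\mu^*$, take $\beta=1/(r+n)$ and let $i\to\infty$.

Finally, $z_x-y_x=r\mu_x+w_x$, and the two terms cannot have opposite signs. ∎

### *C. One Sampling Interval*

In each phase, define the *lead* $\rho_k=\max(\tau_{p_k}-s_k,0)$ and the interval

$$I_k=\begin{cases}\operatorname{conv}\{e(s_k),\varepsilon_k\}&\text{for the standard feedback,}\\ \{\varepsilon_k\}&\text{for the compensated feedback.}\end{cases}$$

The noise-free signal $\bar z_k=z_k-\xi_k$ belongs to $I_k$. A positive lead is at most the advance with which transition $p_k$ was executed.

**Proposition 3** (One-Step Inclusion). *Let Assumptions 1 and 2 hold, let $v=0$ on $[s_k,s_{k+1}]$, and let $\operatorname{sp}(z_{k'})<R^*$ for all $k'\le k$. Then in each phase*

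$$I_{k+1}\subseteq\operatorname{conv}\big(I_k\cup\{y-\xi_k\}\big).\tag{10}$$

*For the standard feedback, the following also hold.*

*(i) $e(t)$ lies in the right-hand side of (10) for $s_k\le t\le s_{k+1}$.*

*(ii) $\varepsilon_k-e(s_k)$ lies between $0$ and $-\sigma_{p_k}\rho_k$.*

*(iii) If $\rho_k>0$ and $\mu\sigma_{p_k}>0$, no transition of this phase is executed in $[s_k,s_{k+1})$.*

*Proof.* Let $f_k(t)=e(s_k)+\int_{s_k}^t(\ell_{p^*}-\ell_{\bar p_k})$, so that $f_k(\infty)=\varepsilon_k$. By (1),

$$e(t)=f_k(t)-c_k(t)\ \text{ on }[s_k,s_{k+1}],\qquad \varepsilon_{k+1}=f_k(\infty)-c_k(\infty).\tag{11}$$

By Theorem 1, $\bar z_k-w$ lies between $\bar z_k$ and $y-\xi_k$. For the compensated feedback, (10) now follows from (7).

Consider the standard feedback. Every advance planned at or before $s_k$ is smaller than $\gamma-T_s$. If $R^*=\gamma-T_s$, this follows from (7) and $|w|<R^*$. Otherwise $|w|<n_0d/2$, and Proposition 1(iii), (iv) give $|\Delta t_j|\le|\mu|<d/2\le\gamma-T_s$.

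Consequently, $\tau_{p_{k+1}}<s_k+\gamma$. By the definition of $\gamma$, the transitions $p^*(s_k)+1,\dots,p_{k+1}$ alternate in direction. The integrand in $f_k$ thus takes values in $\{0,-\sigma_{p_k}\}$, and it vanishes after $s_k+\rho_k$. This proves (ii) and shows that $f_k$ is monotone.

For (iii), note that $\rho_k>0$ implies $\tau_{p_k+1}>s_{k+1}$. Any transitions executed in this interval would therefore be advanced, and Proposition 1(ii) would give $\mu(\ell_{p_{k+1}}-\ell_{p_k})>0$. But their directions alternate, starting with $-\sigma_{p_k}$, so this product is nonpositive. Hence none is executed. Since none is due either, $c_k\equiv0$ in this case.

If $c_k\equiv0$, then (10) and (i) follow from (11) and the monotonicity of $f_k$. Otherwise $\mu\ne0$, and by symmetry we may take $\mu>0$. The case in (iii) is excluded, so $f_k$ is nondecreasing. Then (7) gives $e(s_k)-w\le f_k(t)-c_k(t)\le\varepsilon_k$ for all $t\geq s_k$, which proves both claims. ∎

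**Remark 2.** The Euclidean norm cannot replace the spread. Take the compensated feedback with $z=\varepsilon_k=(E,0,-E)$, $E>0$, and $(n_{\rm a},n_{\rm b},n_{\rm c})=(2,1,1)$. If no constraint is active, then $\mu^*_{\rm b}>0$. If only phase b commits a correction in this interval, $\|C\varepsilon_{k+1}\|>\|C\varepsilon_k\|$.

## IV. Closed-Loop Stability

The inclusion (10) prevents growth, but it would allow the controller to postpone its corrections forever. This section rules that out.

### *A. Contraction Over a Fixed Time Window*

Fix $0<R<R^*$. With $\eta$ from (8), set

$$\theta=\frac{\eta^2}{32},\qquad J=\Big\lceil r+n+\frac Rd\Big\rceil,\qquad W=T_s\Big\lceil\frac{3R+(J+2)D}{T_s}\Big\rceil.\tag{12}$$

Let $H_k$ be the smallest interval containing the three intervals $I_{k,x}$, and let $|H_k|$ be its length. We say that $\mathcal S(E)$ *holds at $k$* if $|H_k|\le E$ and all three leads are at most $(1-\eta/2)E$.

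**Proposition 4** (Contraction). *Let Assumptions 1 and 2 hold. Suppose that $\mathcal S(E)$ holds at $k_0$ for some $E>0$, and that $\operatorname{sp}(z_k)\le R$ for $k<k_0$. On the window $[s_{k_0},s_{k_0}+W]$, let $v=0$ and $\|\xi_k\|_\infty\le\bar\xi$, where $\bar\xi\le\theta E$ and $E+2\bar\xi\le R$. Then $\mathcal S(E)$, $\operatorname{sp}(z_k)\le R$ and $|w_x|\le E$ hold throughout the window, and $\mathcal S((1-\theta)E)$ holds at its end.*

*Proof. Step 1: One interval.* Steps 1 and 2 use only $\bar\xi\le2\theta E$ in place of $\bar\xi\le\theta E$. If $\mathcal S(E)$ holds at $k$, then $\operatorname{sp}(z_k)\le E+2\bar\xi\le R$. Suppose in addition that an interval $[m,M]\supseteq H_k$ of length $E$ satisfies

$$\min\bar z_k\le M-\eta E/4,\qquad \max\bar z_k\ge m+\eta E/4.\tag{13}$$

By (9),

$$y_x-\xi_{k,x}\le(1-\eta)M+\eta(M-\eta E/4)+2\bar\xi\le M-4\theta E.$$

The lower bound is symmetric, so

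$$y_x-\xi_{k,x}\in[m+4\theta E,\ M-4\theta E].\tag{14}$$

Thus $H_{k+1}\subseteq[m,M]$ by (10). By (7) and Theorem 1, any newly created lead is at most

$$|w_x|\le(1-\eta)(E+2\bar\xi)\le(1-3\eta/4)E.\tag{15}$$

Hence $\mathcal S(E)$ holds at $k+1$.

*Step 2: Invariance.* Each $I_{k,x}$ has length at most $\rho_{k,x}$, by Proposition 3(ii) or because it is a point. Therefore

$$\min\bar z_k\le\min H_k+(1-\eta/2)E.\tag{16}$$

Choose $[m,M]$ concentric with $H_k$, with margin $g\ge0$ on each side. Then $\min\bar z_k\le M-g$, while (16) reads $\min\bar z_k\le M+g-\eta E/2$. Averaging gives the first inequality in (13), and the second is symmetric. By induction, $\mathcal S(E)$ persists. The same argument shows that $\mathcal S((1-\theta)E)$ persists once it holds.

*Step 3: A phase that stays near the top.* Let $k_1$ be the first index with $s_{k_1}\ge s_{k_0}+E$, and $k_2$ the first with $s_{k_2}\ge s_{k_1}+E$. Let $s_{k_3}=s_{k_0}+W$.

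From $k_1$ on, the initial leads have expired. By (15) and $\theta\le\eta/4$, all leads are then at most $(1-\eta/2)(1-\theta)E$. It therefore suffices to refute the hypothesis that

$$|H_k|>(1-\theta)E\qquad\text{for all }k_1\le k\le k_3.\tag{17}$$

Fix an interval $[m,M]\supseteq H_{k_1}$ of length $E$. As long as $H_k\subseteq[m,M]$, hypothesis (17) gives $\min H_k<m+\theta E$ and $\max H_k>M-\theta E$. Then (16) and its mirror image imply (13). By Step 1, $H_k\subseteq[m,M]$ and (14) hold on the whole range.

Choose a phase in which $U_k:=\max I_k$ exceeds $M-\theta E$ at $k_3$. The rest of the proof concerns this phase. By (10) and (14), $U_{k+1}\le\max(U_k,M-4\theta E)$. Hence

$$U_k>M-\theta E\qquad\text{for all }k_1\le k\le k_3.\tag{18}$$

Whenever $\bar z_k=U_k$, relations (14) and (18) give $r\mu+w=\bar z_k-(y-\xi_k)\ge3\theta E$. By Proposition 1(i),

$$\mu\ge\nu:=\frac{3\theta E}{r+n}.\tag{19}$$

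We claim that $\bar z_k=U_k$ for $k_2\le k<k_3$. This is trivial for the compensated feedback. For the standard feedback, suppose that $\varepsilon_k>e(s_k)$. By Proposition 3(ii), $p_k$ is a downward transition with positive lead. Since the leads present at $k_1$ have expired, it was executed early in an interval $k'$ with $k_1\le k'<k$, as the last transition of that interval. Proposition 1(ii) gives $\mu<0$ at $k'$.

As a transition was executed at $k'$, Proposition 3(iii) shows that $\rho_{k'}=0$ or $\sigma_{p_{k'}}=1$. By Proposition 3(ii), $\varepsilon_{k'}\le e(s_{k'})$, that is, $\bar z_{k'}=U_{k'}$. This contradicts (19) and proves the claim. Thus (19) holds for all $k_2\le k<k_3$.

*Step 4: The corrections are carried out.* Apply Proposition 2 at each of these sampling instants. By transitivity,

$$\bar p_{k_2}(t)\preceq p(t)\ \text{ on }[s_{k_2},s_{k_3}),\qquad \bar p_{k_2}(t)\preceq\bar p_{k_3}(t)\ \text{ for }t\ge s_{k_3}.$$

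Also, $\bar p_{k_2}(t)=p^*(t)$ for $t\ge s_{k_2}+E$. Let $B$ be the measure of the set of $t\in[s_{k_2}+E,s_{k_3})$ with $p(t)\ne p^*(t)$. Integrating the two relations gives

$$\varepsilon_{k_3}\le e(s_{k_3})\le\varepsilon_{k_2}-B\le M-B.\tag{20}$$

We have $s_{k_2}+E\le s_{k_0}+3R+2T_s$ and $2T_s\le d\le D$. By (12), at least $J$ downward transitions $j$ satisfy $s_{k_2}+E\le\tau_j\le s_{k_3}-d$. Each is still pending at $k_2$.

The index $p(t)$ can take such a value $j$ only if $j$ is executed from a plan with $t_j<t_{j+1}$. By Assumption 1, $j$ is then in the horizon, and moving it slightly later is feasible. Hence $\Delta t_j-\mu\ge0$. If this happens before $s_{k_3}$, (19) gives $t_j\ge\tau_j+\nu$. In all cases,

$$p(t)\ne j=p^*(t)\qquad\text{on }[\tau_j,\ \tau_j+\min(\nu,d)).$$

These intervals are disjoint, so $B\ge J\min(\nu,d)\ge\theta E$. Now (20) contradicts (18). ∎

### *B. Main Result*

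**Theorem 2** (Closed-Loop Stability). *Consider the loop of Section I-A under Assumptions 1 and 2, with $R^*$ from (4).*

*(a) Let $v=0$, $\xi=0$ and $\operatorname{sp}(e(s_0))<R^*$. With the standard feedback, $\operatorname{sp}(e(t))\le\operatorname{sp}(e(s_0))$ for all $t\geq s_0$. With the compensated feedback, $\operatorname{sp}(\varepsilon_k)$ is nonincreasing.*

*(b) Let $0<R<R^*$, with $\theta$ and $W$ from (12). Let $\zeta$ bound all $\|\xi_k\|_\infty$ and all $\|\int_t^{t'}v\|_\infty$ with $0\le t'-t\le W$. Define*

$$E_i=\max\Big\{\Big(1-\frac\theta2\Big)^i\operatorname{sp}(e(s_0)),\ \frac{4\zeta}\theta\Big\}.$$

*If $E_0+4\zeta\le R$, then for either feedback*

$$\operatorname{sp}(e(t))\le(2\bar\ell+4)\,E_{\lfloor(t-s_0)/W\rfloor}\qquad\text{for all }t\ge s_0.$$

*In particular, if $\zeta=0$, the flux error decays exponentially from every initial value with $\operatorname{sp}(e(s_0))<R^*$.*

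*Proof.* (a) By (9), $y_x\in H_k$. Induction with Proposition 3 gives $\operatorname{sp}(z_k)\le|H_0|<R^*$ and $H_{k+1}\subseteq H_k$ for all $k$. Both claims follow, the first by Proposition 3(i).

(b) If $E_0=0$, then $\mu=0$ at all times and the claim is trivial. Otherwise, we show by induction that $\mathcal S(E_i)$ holds at time $s_0+iW$ and that $\operatorname{sp}(z_k)\le R$ before that time. This is true for $i=0$, where the leads vanish.

On the $i$th window, subtract $\int_{s_0+iW}^tv$ from $e$ and add it to $\xi$. This leaves $z_k$ and all switching decisions unchanged. The modified loop has no disturbance, and its estimation error is at most $\bar\xi=2\zeta\le\theta E_i/2$. Proposition 4 gives $\mathcal S((1-\theta)E_i)$ at the end of the window.

Restoring the integral does not affect the leads, and it increases $|H_k|$ by at most $2\zeta\le\theta E_i/2$. Since $(1-\theta/2)E_i\le E_{i+1}$, the induction is complete.

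Within the window, the modified loop satisfies $\operatorname{sp}(\varepsilon_k)\le E_i$. In each phase it also satisfies $|f_k(t)-\varepsilon_k|\le\bar\ell\rho_k\le\bar\ell E_i$ and $|c_k(t)|\le|w|\le E_i$. By (11), the actual error obeys

$$\operatorname{sp}(e(t))\le E_i+2(\bar\ell+1)E_i+2\zeta\le(2\bar\ell+4)E_i.\qquad∎$$

### *C. Implementation Aspects*

*1) Number of Iterations:* The constants in Theorem 2 are conservative, but they do not depend on the iteration count. One iteration gives the controller

$$t_x=\pi_{\mathbb X_x}\big(\bar t_x-\beta(Pz)_x\,\sigma_x\big).$$

It needs one projection per phase and has the same guarantees as the exact solution of (2).

*2) Weight and Sampling Interval:* The constants do not deteriorate as $T_s\to0$. If $n_0\ge1$, they also do not deteriorate as $q\to0$, although the condition number of the dual problem then diverges.

*3) Other Dual Methods:* Any $\mu$ with $\mathbf 1^T\mu=0$ is the exact multiplier for the signal $z-Py$, where $y=z-r\mu-\varphi(\mu)$. Theorem 2(b) therefore covers any dual method, including the fast gradient method, if its final projection is exact and its residual $\|Py\|_\infty$ is added to $\zeta$.

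*4) Cost of Compensation:* Evaluating (3) takes only additions, subtractions and comparisons. The QP and its solver are unchanged.

## V. A Persistent Oscillation Under the Standard Feedback

On a multilevel converter, the standard feedback can advance several transitions of the same direction before the first has taken effect. It then corrects the same error more than once.

Consider the following three-level pattern of period 60. Phase a steps up at times $0$ and $\delta$. Phases b and c step down at times $1$ and $7$. All transitions recur with opposite directions 30 time units later. The horizon contains all pending transitions with $\tau_j\le s_k+21$, and at least one per phase.

**Theorem 3** (Failure of Global Convergence). *There is $\delta_0>0$ such that the following holds for $0<\delta\le\delta_0$, $0<T_s\le\delta/2$ and $0<r\le\delta$. Run this pattern with the standard feedback, the exact solution of (2), $v=0$ and $\xi=0$, starting at $s_0=-20$ from $e(s_0)=(12,0,0)$. Then*

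$$11\le\operatorname{sp}(e(10+30i))\le13\qquad\text{for all integers }i\ge0.$$

*Proof.* Phases b and c have identical data and remain identical. Hence $\mu_{\rm b}=\mu_{\rm c}=-\mu_{\rm a}/2$. With $G=e_{\rm a}-e_{\rm b}$, the optimality condition $Py=0$ becomes

$$G=\tfrac32r\mu_{\rm a}+\varphi_{\rm a}(\mu_{\rm a})-\varphi_{\rm b}(-\mu_{\rm a}/2).\tag{21}$$

Its right-hand side is strictly increasing in $\mu_{\rm a}$.

Suppose that at time $-20$ we have $G=E\in[11,13]$ and exactly the transitions with earlier nominal times have been executed. All $O(\delta)$ terms below are uniform in $E$, $r$, $T_s$ and the position of the sampling grid. By (7) and Theorem 1, advances are at most 13. Nothing is therefore executed before time $-13$. From time $-14$ on, the horizon reaches the nominal times $0,\delta,1,7$.

For $\mu_{\rm a}>0$, each of these transitions that is pending at a sampling instant $s$ is planned at $\max(s,\tau_j-|\mu_x|)$. It contributes $\min(|\mu_x|,\tau_j-s)$ to (21). Initially, $\mu_{\rm a}=E/(3+3r/2)$, so the first transition of phase a is executed at $-E/3+O(\delta)$. No other transition falls into that sampling interval.

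At the next three sampling instants, $s=-E/3+O(\delta)$ and $G=E+O(\delta)$. For small $\delta$, (21) gives the following.

1. At the first, $\mu_{\rm a}=2E/3+O(\delta)$. The second transition of phase a is executed immediately. The first transition of phase b is planned at $s+1+O(\delta)$ and remains pending.
2. At the second, the horizon of phase a contains only the transition at 30. It cannot pass $30+\delta$, so $\varphi_{\rm a}\le\delta$. Now $\mu_{\rm a}/2=2E/3-1+O(\delta)$, which lies between $1-s$ and $7-s$ with fixed margins. The first transition of phase b is executed immediately, and the second remains pending.
3. At the third, $\mu_{\rm a}/2<7-s$ would imply $E\le7+E/3+O(\delta)$, which is false for $E\ge11$. The second transition of phase b is executed immediately.

The four advances sum to $4E/3+8+O(\delta)$. Thus $G$ decreases monotonically until time 7, when it reaches $-E'$ with

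$$E'=E/3+8+O(\delta)\in[11,13].$$

Since $|G|\le13$ throughout, no further transition is executed before time 17. At time 10 we have the situation of time $-20$ with all signs reversed and $E'$ in place of $E$. Induction completes the proof. ∎

Assumptions 1 and 2 hold in this example. By Theorem 2, the same controller converges from small initial errors, and with the compensated feedback it converges from all of them.

## VI. Future Work

The pattern in Section V is neither balanced nor optimized. Whether the standard feedback converges from every initial error on balanced multilevel OPPs remains open.

Theorem 2 does not certify the particular FPGA design of [1]. That design uses an approximate projection and an enlarged step size that need not satisfy Assumption 2. Extending Proposition 2 to approximate projections would be the first step toward covering it.

Finally, the outer control loops and the stator resistance enter our model only through $v$ and $\xi$. A joint analysis with these effects, with changes of pattern, or with resonant filters [5] requires further arguments.
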